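# Schwarz–Pick inequalities for *K*-convex mappings in variable ordering settings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $K$ assign a pointed closed convex cone in $\mathbb R^m$ to each point of an open convex set $C\subset\mathbb R^n$, and let its graph be closed. We show that the existence of one non-affine $K$-convex mapping, differentiable or not, limits the variation of $K$ in terms of the Hilbert metric $h_C$. First, the Hilbert distance between $K(x)$ and $K(y)$, measured in their sum, is at most $h_C(x,y)$. Conversely, any two such cones with pointed sum and a smaller distance can occur at $x$ and $y$. Secondly, $K$ has a selection of unit vectors whose Lipschitz constant for these distances is at most $\min\{n,m+1\}$. No constant below $\min\{n,\lfloor m/2\rfloor\}$ is valid in general, so the best constant is $n$ when $m\ge 2n$. The affinity theorem of Bouza Allende, Hernández Escobar and Rückmann follows from the degenerate case $h_C=0$.

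**KEYWORDS** Variable ordering structure; $K$-convexity; Hilbert metric; Lipschitz selection; minimal variable $K$-convexification

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C29; 52A41; 54C65

## 1. Introduction

Let $C\subset\mathbb R^n$ be convex and let $K\colon C\rightrightarrows\mathbb R^m$ be cone-valued. This paper is concerned with *$K$-convex* mappings $F\colon C\to\mathbb R^m$, which are defined by

$$\lambda F(x)+(1-\lambda)F(y)-F(\lambda x+(1-\lambda)y)\in K(\lambda x+(1-\lambda)y),\quad x,y\in C,\ \lambda\in[0,1].\tag{1}$$

Condition (1) is used in the convergence analysis of descent methods for vector optimization under a variable order [1,2]. Background and applications can be found in [3], and test problems in [4].

Affine mappings satisfy (1) for every $K$, and for some orders little else does. Bouza Allende, Hernández Escobar and Rückmann proved the following [5, Theorem 3.2]. Let $K$ have proper values and a closed graph, and let $F\in C^1(\mathbb R^n,\mathbb R^m)$ be $K$-convex on all of $\mathbb R^n$. If $K(x)\cap K(\bar y)=\{0\}$ for some $\bar y$ and all $x$ in an open connected set, then $F$ is affine on that set. The proof sends a point to infinity, so it gives no information on bounded domains.

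We regard this result as a Liouville theorem, and our goal is to find the Schwarz–Pick inequalities behind it. Let $C$ be any open convex set, let $K$ have pointed closed convex values and a closed graph, and suppose that a non-affine $K$-convex mapping exists. Write $h_C$ for the Hilbert metric of $C$ and $d_P$ for that of a cone $P$. We prove two statements.

- The distance between $K(x)$ and $K(y)$ with respect to $d_{K(x)+K(y)}$ is at most $h_C(x,y)$ (Theorem 3.1). Hence a violation at one pair of points makes every $K$-convex mapping affine on all of $C$. For cones with pointed sum, this threshold cannot be improved for any domain, any pair of points or any pair of cones (Theorem 3.2).
- There are unit vectors $v(x)\in K(x)$ such that
$$d_{K(x)+K(y)}(v(x),v(y))\le\min\{n,m+1\}\,h_C(x,y)\quad\text{for all }x,y\in C$$
(Theorem 4.1). A dimensional factor is unavoidable when all pairs are treated simultaneously. Ours is optimal for $m\ge2n$, and optimal up to a factor of four for all $m\ge2$ (Theorem 5.1).

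Several ingredients are known. The use of Hilbert's metric on cones goes back to Birkhoff [6], see also [7]. For a fixed cone, contraction estimates for positive concave mappings are due to Krause [8], and Theorem 3.1 adapts that idea to variable cones. Our subgradient lemma follows [9], and the convex hull of the graph of $F$ is studied for fixed cones in [10]. The selections are built from Wachspress coordinates [11], in the continuous form of Warren, Schaefer, Hirani and Desbrun [12], and from centroids, which are a standard tool for Lipschitz selection (see, e.g. [13]).

Section 2 fixes the notation and collects auxiliary facts. Section 3 treats two points, and Section 4 constructs the selection. An extremal case is analysed in Section 5, and Section 6 lists what remains open.

## 2. Notations and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $B(x,r)$, $S(x,r)$ for closed Euclidean balls and spheres. Moreover, $e_i$ is the $i$th unit vector, $\delta_y$ is the Dirac measure at $y$, and $t_+=\max\{t,0\}$. A cone $P$ is *pointed* if $P\cap[-P]=\{0\}$, and *proper* if it is also closed, convex and has interior points. It has *opening at most* $2\theta$ if any two of its nonzero elements form an angle of at most $2\theta$. The set $C\subset\mathbb R^n$ is always nonempty, open and convex.

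**Definition 2.1:**

- A mapping $K\colon C\rightrightarrows\mathbb R^m$ is *admissible* if its values are pointed closed convex cones and its graph is closed in $C\times\mathbb R^m$.
- For $x,y\in C$, put
$$r_C(x,y)=\sup\{t\in[0,1):x\in ty+(1-t)C\},\qquad h_C(x,y)=-\tfrac12\log\big(r_C(x,y)\,r_C(y,x)\big).$$
- For a convex cone $P$ and $u,w\in P\setminus\{0\}$, put
$$d_P(u,w)=\tfrac12\inf\{\log(\beta/\alpha):0<\alpha\le\beta,\ w-\alpha u\in P,\ \beta u-w\in P\},$$
where $\inf\emptyset=\infty$.

Suppose that the line through $x\neq y$ meets $C$ in an interval $(a,b)$, with $a<x<y<b$ in an affine coordinate. Then $r_C(x,y)=\frac{x-a}{y-a}$ and $r_C(y,x)=\frac{b-y}{b-x}$, where a quotient involving an infinite endpoint equals $1$. Thus $h_C$ is the usual Hilbert (pseudo)metric. It is additive along segments, and it vanishes at $x\ne y$ exactly when $C$ contains the whole line through these points.

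The number $d_P(u,w)$ is unchanged by positive scalings of $u$ and $w$, and it does not increase when $P$ is enlarged. For $s,t\in(0,1]$, we have

$$u-sw\in P,\quad w-tu\in P\quad\Longrightarrow\quad d_P(u,w)\le-\tfrac12\log(st).\tag{2}$$

**Lemma 2.1:**

(i) *$r_C(x,y)=\min\ell(x)/\ell(y)$, where $\ell$ runs through the affine functions that are positive on $C$.*

(ii) *If a convex cone $P$ has opening at most $2\theta$, where $0<\theta<\pi/2$, then $\angle(u,w)\le\tan\theta\;d_P(u,w)$ for all $u,w\in P\setminus\{0\}$.*

**Proof:** (i) If $x\in ty+(1-t)C$, then $\ell(x)\ge t\ell(y)$. If $r=r_C(x,y)<1$, then $(x-ry)/(1-r)$ is a boundary point of $C$, and a supporting affine function vanishing there gives equality. If $r=1$, take $\ell\equiv1$.

(ii) We may assume that $u,w$ are linearly independent. After intersecting with their span and enlarging the cone, we may also assume that $P$ is the planar sector of polar angles $|\varphi|\le\theta$. Then $d_P(u,w)=\frac12|\Lambda(\varphi_u)-\Lambda(\varphi_w)|$, where

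$$\Lambda(\varphi)=\log\frac{\sin(\theta+\varphi)}{\sin(\theta-\varphi)},\qquad\Lambda'(\varphi)=\frac{\sin2\theta}{\sin^2\theta-\sin^2\varphi}\ge2\cot\theta.\qquad ■$$

For every pointed closed convex cone $P$ there is a vector $w$ with $\langle w,z\rangle\ge2\|z\|$ on $P$ (see [5, Lemma 2.1]). In particular, the opening of $P$ is less than $\pi$. Also, the integral of a $P$-valued function lies in $P$, and it vanishes only if the function vanishes almost everywhere.

Part (ii) of the next lemma is proved as in [9, Theorem 3.7].

**Lemma 2.2:** *Let $K$ be admissible and let $F$ be $K$-convex.*

(i) *For each $\bar x\in C$ there are $w\in\mathbb R^m$ and an open ball $U\subset C$ centred at $\bar x$ such that $\|z\|\le\langle w,z\rangle$ for all $x\in U$ and $z\in K(x)$.*

(ii) *$F$ is locally Lipschitz. For each $y\in C$ there is an affine mapping $T$ with $T(y)=F(y)$ and $F(x)-T(x)\in K(y)$ for all $x\in C$.*

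**Proof:** (i) Choose $w$ with $\langle w,z\rangle\ge2\|z\|$ on $K(\bar x)$, and use the closedness of the graph and the compactness of $S(0,1)$.

(ii) By (i) and (1), $\langle l,F\rangle$ is convex on $U$ whenever $\|l-w\|\le1$. Hence each component $F_j=\langle w+e_j,F\rangle-\langle w,F\rangle$ is locally Lipschitz. For small $t>0$, condition (1) gives

$$F(x)-F(y)+t^{-1}\big[F(y-t(x-y))-F(y)\big]\in K(y).\tag{3}$$

If $F$ is differentiable at $y$, letting $t\to0$ yields $F(x)-F(y)-DF(y)(x-y)\in K(y)$. By Rademacher's theorem, any $y\in C$ is a limit of points of differentiability at which the derivatives converge. The closedness of the graph completes the proof. ■

**Definition 2.2:** Let $K$ be admissible and let $F$ be $K$-convex.

- $K_F(y)$ is the closure of the set of all vectors $\int(F(p)-F(y))\,d\sigma(p)$, where $\sigma$ is a finite nonnegative Borel measure with compact support in $C$ and $\int(p-y)\,d\sigma(p)=0$.
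- For an open convex set $\Omega\subset C$ and $x\in\Omega$, put $\Gamma_\Omega(x)=\{z:(x,z)\in\operatorname{conv}\operatorname{gr}(F|_\Omega)\}$.

The set $K_F(y)$ is a closed convex cone. If $F$ is differentiable at $y$, it is the closed convex cone generated by the vectors $F(x)-F(y)-DF(y)(x-y)$, $x\in C$. One inclusion follows by integration, and the other holds because the vectors in (3) lie in $K_F(y)$. By [5, Lemma 4.1], $K_F$ therefore extends the *minimal variable $K$-convexification* to nonsmooth mappings.

**Lemma 2.3:** *In the situation of Definition 2.2, the following holds.*

(i) *$\Gamma_\Omega(x)-F(x)\subset K_F(x)\subset K(x)$ for all $x\in\Omega$.*

(ii) *The convex sets $\Gamma_\Omega(x)$, $x\in\Omega$, all have the same dimension. It is positive unless $F|_\Omega$ is affine.*

**Proof:** (i) The first inclusion follows by taking finitely supported measures. For the second, take $T$ from Lemma 2.2(ii) at the point $x$. Then $\int(F-F(x))\,d\sigma=\int(F-T)\,d\sigma\in K(x)$.

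(ii) Given $x,y\in\Omega$, write $x=ty+(1-t)b$ with $b\in\Omega$ and $0<t<1$. Then

$$t\,\Gamma_\Omega(y)+(1-t)F(b)\subset\Gamma_\Omega(x).\tag{4}$$

By symmetry, the dimensions agree. If they are zero, the graph of $F|_\Omega$ is convex, and so $F|_\Omega$ is affine. ■

## 3. Projective gap between two ordering cones

The hypothesis $K(x)\cap K(y)=\{0\}$ of [5] is replaced in this section by a number.

**Definition 3.1:** The *projective gap* between pointed closed convex cones $K_1,K_2\subset\mathbb R^m$ is

$$\Delta(K_1,K_2)=\inf\{d_{K_1+K_2}(u,w):u\in K_1\setminus\{0\},\ w\in K_2\setminus\{0\}\}.$$

The sum $K_1+K_2$ is pointed exactly when $K_1\cap[-K_2]=\{0\}$, and it is then also closed. In that case, Lemma 2.1(ii) and compactness show that $\Delta(K_1,K_2)>0$ if and only if $K_1\cap K_2=\{0\}$. If the sum is not pointed, the gap is zero. Such pairs are covered by Corollary 4.1 below.

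**Theorem 3.1:** *Let $K$ be admissible on $C$. If there is a non-affine $K$-convex mapping $F$, then*

$$\Delta(K(x),K(y))\le h_C(x,y)\quad\text{for all }x,y\in C.$$

**Proof:** By Lemma 2.3, $K(x)\ne\{0\}$, which settles the case $x=y$. Let $x\ne y$, $0<s<r_C(x,y)$ and $0<t<r_C(y,x)$. Write

$$x=sy+(1-s)a,\qquad y=tx+(1-t)b,\qquad a,b\in C.$$

The points $a,x,y,b$ lie on a line in this order. For $z\in\Gamma_C(a)$, let $A$ be the affine mapping on this line with $A(a)=z$ and $A(b)=F(b)$. By Lemma 2.3(i),

$$u=A(x)-F(x)\in K(x),\qquad w=A(y)-F(y)\in K(y).$$

Each of $u,w$ vanishes for at most one $z$, and $\Gamma_C(a)$ is infinite by Lemma 2.3(ii). So we can choose $z$ with $u\neq0$ and $w\ne0$. Again by Lemma 2.3(i),

$$u-sw=(1-s)z+sF(y)-F(x)\in K(x),$$
$$w-tu=(1-t)F(b)+tF(x)-F(y)\in K(y).$$

Now apply (2), and let $s\to r_C(x,y)$ and $t\to r_C(y,x)$. ■

For cones with pointed sum, there is no further restriction below this threshold.

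**Theorem 3.2:** *Let $x,y\in C$, and let $K_1,K_2$ be closed convex cones such that $P=K_1+K_2$ is pointed and $\Delta(K_1,K_2)<h_C(x,y)$. Then there are an admissible mapping $K$ with values in $\{K_1,K_2,P\}$, equal to $K_1$ near $x$ and to $K_2$ near $y$, and a non-affine $K$-convex mapping $F\in C^\infty(C,\mathbb R^m)$.*

**Proof:** Fix $\gamma$ with $e^{2\Delta(K_1,K_2)}<\gamma<e^{2h_C(x,y)}$. There are nonzero $p\in K_1$ and $q\in K_2$ with $q-p\in P$ and $\gamma p-q\in P$. Write $q-p=k_1+k_2$ with $k_i\in K_i$, and replace $p$ by $p+k_1$. Then write $\gamma p-q=k_1'+k_2'$ with $k_i'\in K_i$, and replace $q$ by $q+k_2'$. We now have $p\in K_1\setminus\{0\}$, $q\in K_2$ and

$$u=\frac{\gamma p-q}{\gamma-1}\in K_1,\qquad w=\frac{q-p}{\gamma-1}\in K_2,\qquad u+w=p,\qquad u+\gamma w=q.$$

Put $g(t)=(t-1)_+u+(t-\gamma)_+w$. For all $t\ge0$,

$$g(t)\in K_1,\qquad g(t)-(tp-q)=(1-t)_+u+(\gamma-t)_+w\in K_2.\tag{5}$$

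Indeed, the first vector equals $(\gamma-1)u+(t-\gamma)p$ for $t\ge\gamma$, and the second equals $(1-t)q+t(\gamma-1)w$ for $t\le1$. The other cases are immediate.

By Lemma 2.1(i), there are affine functions $\ell_1,\ell_2>0$ on $C$ whose quotient $\tau=\ell_1/\ell_2$ satisfies $\tau(y)/\tau(x)=e^{2h_C(x,y)}$. After rescaling $\ell_1$, there is $\kappa>1$ such that

$$x\in U_1=\{z\in C:\tau(z)<1/\kappa\},\qquad y\in U_2=\{z\in C:\tau(z)>\kappa\gamma\}.$$

Let $K=K_i$ on $U_i$ and $K=P$ elsewhere. Since the sets $U_i$ are open and disjoint, $K$ is admissible. Take a smooth probability density $\rho$ supported in $[1/\kappa,\kappa]$, with mean $\bar s$, and define

$$F=\ell_2\int g(s\tau)\rho(s)\,ds=\int\big[(s\ell_1-\ell_2)_+u+(s\ell_1-\gamma\ell_2)_+w\big]\rho(s)\,ds.$$

Substituting $\xi=s\tau$ in the first integral shows that $F$ is smooth. The second shows that $F$ satisfies (1) for the constant cone $P$.

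Let $T=\bar s\ell_1p-\ell_2q$. By (5), $F$ takes values in $K_1$ and vanishes on $U_1$, while $F-T$ takes values in $K_2$ and vanishes on $U_2$. Since $T$ is affine, (1) holds with $K_i$ whenever the intermediate point lies in $U_i$. Thus $F$ is $K$-convex.

If $F$ were affine, then $F\equiv0$ and hence $T\equiv0$. This is impossible because $p\ne0$ and $\tau$ is not constant. ■

**Example 3.1:** Let $m\ge2$ and $\kappa>1$, and write $z'=z_2+\dots+z_m$. The proper cones

$$K_1=\{z\in\mathbb R^m_+:z_1\ge\kappa z'\},\qquad K_2=\{z\in\mathbb R^m_+:z'\ge\kappa z_1\}$$

have trivial intersection and sum $\mathbb R^m_+$. Their gap is $\log\kappa$. Indeed, if $u\in K_1\setminus\{0\}$, $w\in K_2$ and $\alpha u\le w\le\beta u$, then $\kappa^2\alpha u_1\le\kappa w'\le\beta u_1$. The resulting bound is attained by $u=\kappa e_1+e_2$ and $w=e_1+\kappa e_2$.

Let $C$ be the open unit ball, and consider admissible mappings with $K(x)=K_1$ and $K(-x)=K_2$ at one point $x\ne0$. Here $h_C(x,-x)=\log\frac{1+\|x\|}{1-\|x\|}$. If $\|x\|<\frac{\kappa-1}{\kappa+1}$, then every $K$-convex mapping is affine on $C$, whatever the other values of $K$ are. If $\|x\|>\frac{\kappa-1}{\kappa+1}$, this fails for a suitable $K$.

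## 4. Selections of the minimal variable *K*-convexification

The vectors in the proof of Theorem 3.1 depend on the pair $x,y$. We now choose one vector at each point that serves for all pairs. The standing assumptions of this section are:

- $K$ is admissible on $C$, and $F$ is $K$-convex and not affine.
- $\Omega$ is a bounded open convex set such that $\operatorname{cl}\Omega\subset C$ and $F|_\Omega$ is not affine.

We give two constructions on $\Omega$. The first depends on the dimension of the image space.

**Lemma 4.1:** *There is a mapping $J\colon\Omega\to\mathbb R^m$, not identically zero, such that $J(x)-cJ(y)\in K_F(x)$ for all $x,y\in\Omega$ and $0\le c\le r_\Omega(x,y)^{m+1}$.*

**Proof:** The sets $\Gamma_\Omega(x)$ are bounded and have a common dimension $d\in\{1,\dots,m\}$. Using $d$-dimensional volume, put

$$J(x)=\int_{\Gamma_\Omega(x)}(z-F(x))\,dz.$$

The integrand lies in the pointed cone $K_F(x)$ and is nonzero almost everywhere, so $J(x)\neq0$.

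Let $0<t<r_\Omega(x,y)$, write $x=ty+(1-t)b$ with $b\in\Omega$, and let $E$ be the left-hand side of (4). A change of variables gives

$$\int_E(z-F(x))\,dz=t^{d+1}J(y)+t^d\operatorname{vol}(\Gamma_\Omega(y))\,\big[tF(y)+(1-t)F(b)-F(x)\big].$$

The vector in brackets belongs to $K_F(x)$, and so does the integral of $z-F(x)$ over $\Gamma_\Omega(x)\setminus E$. Hence $J(x)-t^{d+1}J(y)\in K_F(x)$. The claim follows because $K_F(x)$ is closed and $d\le m$. ■

The second construction depends on the dimension of the domain. It uses the kernel of [12], written on the sphere of normal directions.

**Lemma 4.2:** *There is a mapping $J\colon\Omega\to\mathbb R^m$, not identically zero, such that $J(x)-cJ(y)\in K_F(x)$ for all $x,y\in\Omega$ and $0\le c\le r_\Omega(y,x)^{n}$.*

**Proof:** Let $H(\xi)=\sup_{z\in\Omega}\langle\xi,z\rangle$. The gradient $\nabla H$ exists almost everywhere, is homogeneous of degree zero, and takes values in $\operatorname{cl}\Omega$. For $\xi\neq0$, the affine function $\ell_\xi(x)=H(\xi)-\langle\xi,x\rangle$ is positive on $\Omega$. Let $\mu_x$ be the image under $\nabla H$ of the measure $\ell_\nu(x)^{-n}d\nu$ on the unit sphere of $\mathbb R^n$. For $n=1$, $d\nu$ is the counting measure.

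For fixed $x\in\Omega$, the function $\xi\mapsto e^{-\ell_\xi(x)}$ is Lipschitz, and it decays exponentially together with its gradient. Its gradient therefore has integral zero. In polar coordinates, this reads

$$0=\int_{\mathbb R^n}(\nabla H(\xi)-x)e^{-\ell_\xi(x)}\,d\xi=(n-1)!\int(p-x)\,d\mu_x(p).\tag{6}$$

Define $J(x)=\int(F(p)-F(x))\,d\mu_x(p)$, and let $0\le c\le r_\Omega(y,x)^n$. By Lemma 2.1(i), $\ell_\nu(y)\ge r_\Omega(y,x)\ell_\nu(x)$, so $\mu_x\ge c\mu_y$. Thus the measure

$$\sigma=\mu_x-c\mu_y+c\,\mu_y(C)\,\delta_y$$

is nonnegative. By (6) and the definition of $J$,

$$\int(p-x)\,d\sigma(p)=0,\qquad\int(F(p)-F(x))\,d\sigma(p)=J(x)-cJ(y).$$

Hence $J(x)-cJ(y)\in K_F(x)$.

Suppose that $J\equiv0$. Fix $y\in\Omega$ and take $T$ from Lemma 2.2(ii). By (6), $\int(F-T)\,d\mu_y=J(y)=0$. Since $K(y)$ is pointed, $F=T$ holds $\mu_y$-almost everywhere. All the measures $\mu_x$ have the same null sets, so (6) gives $0=J(x)=\mu_x(C)(T(x)-F(x))$ for every $x\in\Omega$. Then $F|_\Omega$ is affine, a contradiction. ■

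**Theorem 4.1:** *Let $K$ be admissible on $C$, let $F$ be $K$-convex and not affine, and put $N=\min\{n,m+1\}$. Then there is a locally Lipschitz mapping $v\colon C\to S(0,1)$ with $v(x)\in K_F(x)\subset K(x)$ and*

$$d_{K(x)+K(y)}(v(x),v(y))\le d_{K_F(x)+K_F(y)}(v(x),v(y))\le N\,h_C(x,y)\quad\text{for all }x,y\in C.\tag{7}$$

**Proof:** Exhaust $C$ by sets $\Omega_1\subset\Omega_2\subset\cdots$ satisfying the standing assumptions. Let $J_k$ be given on $\Omega_k$ by Lemma 4.2 if $N=n$, and by Lemma 4.1 otherwise.

We first derive a local estimate that is uniform in $k$. Let $\bar x\in\Omega_{k_0}$. Take $w$ and $U$ from Lemma 2.2(i), with the radius $\rho$ of $U$ so small that $B(\bar x,2\rho)\subset\Omega_{k_0}$. Let $k\ge k_0$ and $x,y\in U$, and put $c=(1+\|x-y\|/\rho)^{-N}$. Both $r_{\Omega_k}(x,y)$ and $r_{\Omega_k}(y,x)$ are at least $\rho/(\rho+\|x-y\|)$. Therefore

$$J_k(x)-cJ_k(y)\in K(x),\qquad J_k(y)-cJ_k(x)\in K(y).$$

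The second inclusion gives $\langle w,J_k(x)\rangle\le c^{-1}\langle w,J_k(y)\rangle$. The first then gives

$$\|J_k(x)-cJ_k(y)\|\le\langle w,J_k(x)-cJ_k(y)\rangle\le(c^{-1}-c)\,\|w\|\,\|J_k(y)\|.$$

Consequently, there is a constant $M$, independent of $k\ge k_0$, such that

$$\|J_k(x)-J_k(y)\|\le M\,\|x-y\|\,\|J_k(y)\|,\qquad x,y\in U.\tag{8}$$

By (8), the zero set of $J_k$ is open and closed in $\Omega_k$, and hence empty. Fix $x^0\in\Omega_1$ and rescale so that $\|J_k(x^0)\|=1$. Inequality (8) also shows that $\log\|J_k\|$ is $M$-Lipschitz on $U$.

Any compact convex subset of $C$ containing $x^0$ is covered by finitely many such balls. On this subset, for large $k$, the functions $\log\|J_k\|$ are thus uniformly bounded and the mappings $J_k$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly to a locally Lipschitz mapping $J\colon C\to\mathbb R^m\setminus\{0\}$.

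Since $r_{\Omega_k}\to r_C$ pointwise and $K_F(x)$ is closed, we obtain

$$J(x)\in K_F(x),\qquad J(x)-c(x,y)J(y)\in K_F(x).$$

Here $c(x,y)=r_C(y,x)^N$ if $N=n$, and $c(x,y)=r_C(x,y)^N$ otherwise. In both cases $c(x,y)c(y,x)=e^{-2Nh_C(x,y)}$. By (2), $v=J/\|J\|$ satisfies (7). ■

The theorem has a Euclidean form, which is informative even if $K(x)+K(y)$ is not pointed.

**Corollary 4.1:** *Under the assumptions of Theorem 4.1, let $x,y\in C$.*

(i) *If $K(z)$ has opening at most $2\theta$ for all $z\in[x,y]$, where $0<\theta<\pi/2$, then*
$$\angle(v(x),v(y))\le N\tan\theta\;h_C(x,y).$$

(ii) *If $h_C(x,y)=0$, then $K(x)\cap K(y)\neq\{0\}$.*

**Proof:** (i) Fix $\theta'\in(\theta,\pi/2)$ and $\bar z\in[x,y]$. The set $Q=\operatorname{conv}(K(\bar z)\cap S(0,1))$ is compact and does not contain $0$. For small $\varepsilon>0$, the convex cone generated by $Q+B(0,\varepsilon)$ has opening at most $2\theta'$. By the closedness of the graph, it contains $K(z)$ for all $z$ near $\bar z$.

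Hence (7) and Lemma 2.1(ii) give $\angle(v(z),v(z'))\le N\tan\theta'\,h_C(z,z')$ for consecutive points $z,z'$ of a sufficiently fine partition of $[x,y]$. Add these inequalities and let $\theta'\to\theta$.

(ii) By Lemma 2.2(i) and the compactness of $[x,y]$, the hypothesis of (i) holds for some $\theta$. Thus $v(x)=v(y)$. ■

For $C=\mathbb R^n$, part (ii) shows that a single pair with $K(x)\cap K(y)=\{0\}$ makes every $K$-convex mapping affine everywhere. This contains [5, Theorem 3.2]. For $m\ge2$, Example 3.1 and Theorem 3.2 show that the conclusion of (ii) can fail at any pair with $h_C(x,y)>0$.

**Remark 4.1:** Under the hypotheses of [5, Theorem 4.1], all cones $K_F(y)$ lie in a cone $\{z:\|z\|\le M\langle w,z\rangle\}$ with $\|w\|=1$ and $M>1$. Apply Corollary 4.1(i) to this constant cone on the interior $C$ of the domain. It gives a selection of the generator $K_F(y)\cap S(0,1)$ with $\|v(x)-v(y)\|\le N\sqrt{M^2-1}\,h_C(x,y)$. This bound depends on $F$ only through $M$.

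## 5. An extremal case

We now show that the factor in (7) must grow linearly with the dimensions, even for smooth mappings and proper cones. The domain is a cross-polytope. We fix the following notation, where $i\in\{1,\dots,k\}$ and $s\in\{-1,1\}$.

- $k\ge1$ is an integer, $0<\varepsilon<1/(10k)$ and $\tau=5k\varepsilon$.
- $R>5/\varepsilon$ and $R'=R/(1-2\tau)$.
- $C_R=\{x\in\mathbb R^k:\|x\|_1<R-1\}$ and $y^{i,s}=s(1+\varepsilon)e_i$.
- $P=\{(a,b)\in\mathbb R^k\times\mathbb R^k:|b_j|\le a_j\text{ for all }j\}$ and $P_{i,s}=\{(a,b)\in P:\sum_ja_j\le-sR'b_i\}$.

All these cones are proper, since $R'>1$.

**Lemma 5.1:** *For fixed $k,\varepsilon$ and all sufficiently large $R$, there are an admissible mapping $K$ on $C_R$, with values among the cones $P$ and $P_{i,s}$ and with $K(y^{i,s})=P_{i,s}$ for all $i,s$, and a non-affine $K$-convex mapping $F\in C^\infty(C_R,\mathbb R^{2k})$.*

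**Proof:** *Step 1: A $P$-convex mapping.* On $Q=\{x:\|x\|_1\le R\}$, consider the convex functions

$$\phi_j^{\pm}(x)=\max\Big\{|x_j\pm1|,\ |x_j|+\varepsilon\|x\|_1-3\pm(1-\tau)\frac{x_j}{R}\Big\}.$$

Put $f_j=\frac12(\phi_j^++\phi_j^-)$ and $g_j=\frac12(\phi_j^+-\phi_j^-)$. Changing the sign changes each entry of the maximum by at most $2$, so $|g_j|\le1$ on $Q$. Comparing the two entries gives

$$f_j(x)=\max\{|x_j|,1\},\quad g_j(x)=\max\{-1,\min\{x_j,1\}\}\qquad\text{if }\|x\|_1\le1/\varepsilon,\tag{9}$$

$$f_j(x)=|x_j|+\varepsilon\|x\|_1-3,\quad g_j(x)=(1-\tau)x_j/R\qquad\text{if }5/\varepsilon\le\|x\|_1\le R.\tag{10}$$

Let $\chi(x)=\sqrt{1+\|x\|^2}$. Choose smooth compactly supported functions $\psi_j$ such that, for $s=\pm1$, the function $s\psi_j$ attains its maximum only at $y^{j,s}$ and has a negative definite Hessian there. A difference of two narrow bump functions will do. Since $D^2\chi$ is positive definite, we can scale $\psi_j$ so that $\varepsilon\chi\pm\psi_j$ are convex. These choices do not depend on $R$. Put

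$$\tilde f_j=f_j+\varepsilon\chi,\qquad\tilde g_j=g_j+\psi_j,\qquad G=(\tilde f_1,\dots,\tilde f_k,\tilde g_1,\dots,\tilde g_k),\qquad W=\sum_j\tilde f_j.$$

All the functions $\tilde f_j\pm\tilde g_j$ are convex, so $G$ satisfies (1) on $Q$ for the constant cone $P$.

*Step 2: An inequality at $y=y^{i,s}$.* For a function $\varphi$ that is differentiable at $y$, write

$$\mathcal R\varphi(x)=\varphi(x)-\varphi(y)-D\varphi(y)(x-y),$$

and let $\omega(x)=\min\{\|x-y\|^2,1\}$. By (9), on the set $\|x-y\|_1<\varepsilon$ we have $f_i=sx_i$, $g_i=s$, and $f_j=1$ for $j\ne i$. Hence there is $c>0$, independent of $R$, such that

$$-s\,\mathcal R\tilde g_i(x)=1-sg_i(x)+s(\psi_i(y)-\psi_i(x))\ge1-sg_i(x)+c\,\omega(x),\qquad x\in Q.\tag{11}$$

We claim that, for large $R$,

$$\mathcal RW(x)\le\frac{R}{1-\tau}\big(-s\,\mathcal R\tilde g_i(x)\big),\qquad x\in Q.\tag{12}$$

On the set $\|x\|_1\le5/\varepsilon$, the function $W$ is bounded uniformly in $R$. On a fixed neighbourhood of $y$, it is smooth and independent of $R$. So $\mathcal RW\le c'\omega$ on this set, with $c'$ independent of $R$. Since $1-sg_i\ge0$, (12) follows there from (11) once $R\ge c'/c$.

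For $5/\varepsilon\le\|x\|_1\le R$, we use (10) and $\mathcal R\chi(x)\le2\|x-y\|\le4R$. They give

$$\mathcal RW(x)\le(1+k\varepsilon)R-sx_i+4k\varepsilon R=(1+\tau)R-sx_i\le\frac{R}{1-\tau}\big(1-sg_i(x)\big).$$

Together with (11), this proves (12).

*Step 3: Stability and smoothing.* Let $\Phi_{i,s}=-sR'\tilde g_i-W$. Since $R'>R/(1-\tau)$, (11) and (12) show that $\mathcal R\Phi_{i,s}$ is bounded below on $Q$ by a positive multiple of $\omega$. Hence $D^2\Phi_{i,s}(y)$ is positive definite, and $\Phi_{i,s}$ is smooth and convex on a ball around $y$. Outside this ball, $\mathcal R\Phi_{i,s}$ has a positive lower bound on $Q$. The tangent functions of $\Phi_{i,s}$ at $z$ converge uniformly on $Q$ as $z\to y$. So there is $\eta>0$ such that, for all $i,s$,

$$\Phi_{i,s}(x)\ge\Phi_{i,s}(z)+D\Phi_{i,s}(z)(x-z),\qquad x\in Q,\quad z\in B(y^{i,s},2\eta).$$

Therefore $G$ satisfies (1) with the cone $P_{i,s}$ whenever the intermediate point lies in $B(y^{i,s},2\eta)$. Decrease $\eta$ so that these balls are disjoint subsets of $C_R$ and $\eta\sqrt k<1$.

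Define $K=P_{i,s}$ on $\operatorname{int}B(y^{i,s},\eta)$ and $K=P$ elsewhere. This mapping is admissible, and every translate $G(\cdot-\xi)$ with $\|\xi\|\le\eta$ is $K$-convex on $C_R$. So is the convolution $F$ of $G$ with a smooth probability density supported in $B(0,\eta)$. Its first component is strictly convex, so $F$ is not affine. ■

**Theorem 5.1:** *Let $m\ge2$ and $0\le L<\min\{n,\lfloor m/2\rfloor\}$. There are a bounded open convex set $C\subset\mathbb R^n$, an admissible mapping $K$ with proper values, and a non-affine $K$-convex mapping $F\in C^\infty(C,\mathbb R^m)$ such that no selection $v(x)\in K(x)\setminus\{0\}$ satisfies*

$$d_{K(x)+K(y)}(v(x),v(y))\le L\,h_C(x,y)\quad\text{for all }x,y\in C.\tag{13}$$

*In particular, the constant in Theorem 4.1 is optimal if $m\ge2n$.*

**Proof:** Put $k=\min\{n,\lfloor m/2\rfloor\}$. We distinguish two cases.

*Case 1: $n=k$ and $m=2k$.* Choose $\varepsilon$ so small that $L(1+\varepsilon)<k(1-2\tau)$. Take $C=C_R$, $K$ and $F$ from Lemma 5.1, and suppose that $v$ satisfies (13). Then (13) also holds with $d_P$ on the left.

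Scale $v(0)=(a,b)$ so that $\sum_ja_j=1$. Choose $i$ with $a_i\le1/k$, and then $s$ with $sb_i\ge0$. We have

$$h:=h_C(0,y^{i,s})=\frac12\log\frac{R+\varepsilon}{R-2-\varepsilon}.$$

For every $\gamma>e^{2Lh}$, some positive multiple $(a',b')\in P_{i,s}$ of $v(y^{i,s})$ satisfies

$$(a',b')-(a,b)\in P,\qquad\gamma(a,b)-(a',b')\in P.$$

The first inclusion gives $\sum_ja_j'\ge1$, and hence $-sb_i'\ge1/R'$. The two inclusions also give

$$a_i'+sb_i'\ge a_i+sb_i\ge a_i,\qquad a_i'-sb_i'\le\gamma(a_i-sb_i)\le\gamma a_i.$$

Subtracting, we get $2/R'\le-2sb_i'\le(\gamma-1)/k$. Letting $\gamma\to e^{2Lh}$ yields

$$2k(1-2\tau)\le R\,(e^{2Lh}-1).$$

As $R\to\infty$, the right-hand side tends to $2L(1+\varepsilon)$. For large $R$, this contradicts the choice of $\varepsilon$.

*Case 2: General $n$ and $m$.* Take $C=C_R\times(-1,1)^{n-k}$, and let $F$ and $K$ be independent of the new variables. Append $m-2k$ zero components to $F$, and replace each cone $P'$ of Case 1 by the proper cone

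$$\Big\{(a,b,\zeta)\in P'\times\mathbb R^{m-2k}:\|\zeta\|\le\sum_ja_j\Big\}.$$

The metric $h_C$ agrees with $h_{C_R}$ on $C_R\times\{0\}$. The projection $(a,b,\zeta)\mapsto(a,b)$ maps nonzero elements of these cones to nonzero vectors, and it does not increase the distances in (13). A selection satisfying (13) would thus give one in Case 1. ■

## 6. Final remarks

On an open convex domain, an admissible order with a non-affine $K$-convex mapping obeys two inequalities in the Hilbert metric. The two-point inequality has constant one in all dimensions. For a single selection serving all pairs of points, the best constant $L(n,m)$ valid for all domains and orders satisfies

$$\min\{n,\lfloor m/2\rfloor\}\le L(n,m)\le\min\{n,m+1\}.$$

Two questions are not settled here. One is the exact value of $L(n,m)$ for $2\le m<2n$. The other is the borderline case $\Delta(K_1,K_2)=h_C(x,y)>0$ between Theorems 3.1 and 3.2.

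## References

[1] Bello Cruz JY, Bouza Allende G. A steepest descent-like method for variable order vector optimization problems. J Optim Theory Appl. 2014;162:371–391.

[2] Bello Cruz JY, Bouza Allende G. On inexact projected gradient methods for solving variable vector optimization problems. Optim Eng. 2020. doi:10.1007/s11081-020-09579-8.

[3] Eichfelder G. Variable ordering structures in vector optimization. Springer; 2014.

[4] Bouza Allende G, Hernández Escobar D, Rückmann J-J. Generation of K-convex test problems in variable ordering settings. Rev Inv Oper. 2018;39(3):463–479.

[5] Bouza Allende G, Hernández Escobar D, Rückmann J-J. Some properties of K-convex mappings in variable ordering settings. Optimization. 2022;71(14):4125–4146.

[6] Birkhoff G. Extensions of Jentzsch's theorem. Trans Amer Math Soc. 1957;85:219–227.

[7] Lemmens B, Nussbaum R. Birkhoff's version of Hilbert's metric and its applications in analysis. 2013. arXiv:1304.7921.

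[8] Krause U. Perron's stability theorem for non-linear mappings. J Math Econom. 1986;15:275–282.

[9] Bello Cruz JY, Bouza Allende G, Lucambio Pérez LR. Subgradient algorithms for solving variable inequalities. 2014. arXiv:1403.5784.

[10] Gissler A, Hoheisel T. A note on the K-epigraph. 2021. arXiv:2107.00117.

[11] Wachspress EL. A rational finite element basis. Academic Press; 1975.

[12] Warren J, Schaefer S, Hirani AN, Desbrun M. Barycentric coordinates for convex sets. Adv Comput Math. 2007;27:319–338.

[13] Fefferman C, Shvartsman P. Sharp finiteness principles for Lipschitz selections: long version. 2017. arXiv:1708.00811.
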